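\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ltol}{\textsc{ltol}}
\newcommand{\rcp}{\textsc{ReCiPe}}
\newcommand{\ls}{\mathsf{ls}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Lis}{\mathsf{Lis}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title[Synthesis of Reconfigurable Multicast Systems]{A Square-Root Threshold for the Synthesis of Reconfigurable Multicast Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the synthesis of a team of $n\geq 2$ reconfigurable agents from a finite environment and a global temporal specification. The agents communicate by blocking multicast, choose their channels at run time, and may exchange private data whenever they hear the same message. The \emph{width} of a team is the largest number of channels to which an agent is connected at once. We show that the least width is not computable, and we determine how well it can be approximated. An algorithm running in doubly exponential time builds a team whose width is within a factor $(1+o(1))\sqrt n$ of the optimum. No algorithm, whatever its running time, achieves the factor $\sqrt n$, even when the specification completely fixes the behaviour of the team in its environment. For $n=q^2+q+1$ with $q\geq2$, the factor $q+1$ is achievable if and only if there is a projective plane of order $q$. If agents cannot block messages, the best achievable factor is exactly $n$.
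\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Distributed synthesis asks for one program per agent such that the programs together satisfy a specification. Classically, the communication architecture is part of the input. The problem is then undecidable for most architectures \cite{PR90,FS05}. It remains undecidable when agents exchange everything they know at each synchronisation \cite{Gim22}, although in that setting tree-like architectures with local objectives can be handled \cite{MW14,LMP26}.

The \rcp{} formalism of Abd Alrahman and Piterman \cite{AP21} has no fixed architecture. Its agents are \emph{channelled transition systems} (CTS), in which the current state determines the channels that an agent listens to. A multicast reaches all current listeners, and each of them can block it. Requirements are written in \ltol{}, a linear temporal logic that refers to both states and messages. That article ends by proposing distributed synthesis as a goal, with the conjecture that control over the spread of information can help.

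If listening is free, synthesis is indeed decidable, because every agent can listen to everything and run a copy of a central controller. Teamwork synthesis \cite{AP23,AP25} starts from such a solution and prunes its communication. The real question is thus how little the agents need to listen. Reconfiguration matters here: Lehaut and Piterman \cite{LP26} give systems in which each agent is connected to a constant number of channels, while every fixed architecture needs an agent connected to all of them. To our knowledge, no synthesis procedure has been shown to come close to the least connectivity that a specification allows, and no obstacle to doing so was known.

We call the largest number of channels to which an agent is connected at once the \emph{width} of the team. We consider $n\geq2$ agents that use multicast channels only and run against a given finite environment. As in Zielonka's automata, agents that hear the same message may use it to exchange private data, also when the environment sent it. Our results, stated formally in Theorem~\ref{thm:main}, are the following.

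\begin{enumerate}
\item[(i)] For every realisable \ltol{} specification we can synthesise, in doubly exponential time, a team whose width is at most $(1+o(1))\sqrt n$ times the optimum. The specification need not be local or closed under reordering, and nothing is assumed about the topology of the optimal team.
\item[(ii)] No algorithm achieves the factor $\sqrt n$. This holds already when the behaviour of the team in its environment is given, and only its communication is to be reduced.
\item[(iii)] For $n=q^2+q+1$ with $q\geq 2$, no factor below $q+1$ is achievable, and $q+1$ is achievable exactly when a projective plane of order $q$ exists.
\item[(iv)] For agents that cannot block, the best factor is exactly $n$.
\end{enumerate}

So disseminating information does make synthesis possible, and (i)--(iii) say how much of it is needed. The step from $n$ in (iv) to $\sqrt n$ in (i) is what blocking contributes. By (iii), the best factor for seven agents is $3$. The factor $7$ is not achievable for $43$ agents, nor is $11$ for $111$ agents, because there are no planes of order $6$ or $10$ \cite{BR49,LTS89}.

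Most of the work is in (ii). The usual undecidability proofs rely on an architecture that keeps two processes apart, and on outputs that these processes must choose. Here we have neither. The team chooses the architecture and has many more connections than it should need, and all its outputs are prescribed.

In Sect.~\ref{sec:overview} we explain the ideas informally, and in Sect.~\ref{sec:bck} we recall the results that we use. Sect.~\ref{sec:teams} defines the problem and states the main theorem. Sect.~\ref{sec:upper} gives the algorithm. Sect.~\ref{sec:hop} develops a way of keeping reconfigurable agents apart, which Sect.~\ref{sec:lower} uses to prove the lower bounds. We discuss related work and open questions in Sect.~\ref{sec:conc}.

\section{An informal overview}\label{sec:overview}

Consider seven robots serving seven product lines. Each line reports on a link of its own, and each report names the link to be used for the next one. Suppose that the task can be carried out with every robot listening to a single link at a time. Such a solution may depend on intricate reasoning about what the other robots have seen, and we cannot expect to find it.

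We search instead for a central controller with seven antennas. It hears whatever any antenna hears, but it may retune an antenna only when that antenna takes part in a message. Every team of width one yields such a controller, and finding one is an ordinary game between two players. To turn it back into a team, regard the antennas as the points of the Fano plane, and let each robot operate the three antennas on one line of the plane. Any two antennas then share a robot. So among the robots that hear a message there is one that heard the previous message, and it knows the state of the controller. Blocking lets the listeners agree on that state. The resulting team has width three.

Now suppose that the robots may use only two links each. By counting, there will be two consecutive reports, from different lines, that no robot hears both of. The environment can then keep changing the links of these two lines so that their two audiences never find each other. Later it asks one audience for a bit that was given to the other. To pass the bit, the two must have tuned in to a common channel, each choosing on the basis of its own reports. We arrange that a consistent choice exists when a given Turing machine accepts. When the machine rejects, a topological obstruction rules out a consistent choice, even if each audience tries many channels.

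\section{Automata, Machines and Coverings}\label{sec:bck}

We write $[n]$ for $\{1,\dots,n\}$. A \emph{computation} is an infinite sequence of pairs, each consisting of a valuation of Boolean state variables and an \emph{observation}, which describes a message. Formulas of \ltol{} are interpreted over computations. We omit the syntax. We need only that \ltol{} can express invariants $\mathsf G\,\psi$, with $\psi$ a Boolean combination of state variables, and the following result.

\begin{theorem}[{\cite[Sect.~7]{AP21}}]\label{thm:ltol}
Given an \ltol{} formula $\varphi$, one can construct a nondeterministic B\"uchi word automaton (NBW) with $2^{O(|\varphi|)}$ states for the computations that violate $\varphi$.
\end{theorem}

\begin{theorem}[\cite{BL69,Pit07}]\label{thm:games}
Let two players alternately choose letters from finite alphabets, and let the plays lost by the first player be given by an NBW. In time exponential in the size of the NBW and of the alphabets, one can decide whether the first player has a winning strategy and, if so, compute a finite-state one.
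\end{theorem}

\begin{theorem}[see \cite{Rog67}]\label{thm:insep}
No algorithm halts on every deterministic Turing machine, answers yes on those that accept the empty input, and answers no on those that reject it.
\end{theorem}

\begin{theorem}[Lebesgue, see \cite{HW41}]\label{thm:leb}
If a $D$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite facets, then some point belongs to at least $D+1$ of the sets.
\end{theorem}

A \emph{projective plane of order} $q\geq2$ consists of $q^2+q+1$ points and as many lines, each line being a set of $q+1$ points, such that any two points lie on exactly one line. Each point then lies on $q+1$ lines. Such a plane exists whenever $q$ is a prime power.

\section{Teams and their Width}\label{sec:teams}

Throughout, $n\geq 2$ is fixed.

\begin{definition}[Specification]
An \emph{interface} consists of a finite set $C$ of multicast channels, a finite set of data values, and disjoint finite sets $V_0,\dots,V_n$ of Boolean variables. An \emph{observation} is a triple $m=(c,\mathbf d,i)$ of a channel, a data value and a sender $i\in\{0,\dots,n\}$. It is an \emph{input} if $i=0$ and an \emph{output} otherwise.

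A \emph{specification} consists of an interface, an \ltol{} formula $\varphi$, and an \emph{environment} $E$. The environment is a finite transition system whose states are labelled by valuations of $V_0$ and whose transitions are labelled by observations. All of these are given explicitly.
\end{definition}

A transition of $E$ on an input means that $E$ can send it. A transition on an output means that $E$ does not block it. Observations in \cite{AP21} also carry a predicate on receivers, which we regard as part of the data.

\begin{definition}[Team]\label{def:team}
A \emph{team} of $N\geq n$ agents consists of a nonempty set of \emph{tags} and, for each $j\in[N]$, a CTS with
\begin{itemize}
\item a set $S_j$ of states and an initial state;
\item a listening function $\ls_j:S_j\to 2^C$;
\item for $j\leq n$, a labelling of $S_j$ by valuations of $V_j$;
\item transitions $s\xrightarrow{m,\theta}s'$, where $\theta$ is a tag and the channel of $m$ is in $\ls_j(s)$.
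\end{itemize}
A transition of agent $j$ is a \emph{send} if the sender of $m$ is $j$, and a \emph{receive} otherwise. For $m=(c,\mathbf d,i)$, the team has a transition $(s_j)_j\xrightarrow{m}(s'_j)_j$ if
\begin{itemize}
\item $i=0$ or $c\in\ls_i(s_i)$;
\item there is one tag $\theta$ such that $s_j\xrightarrow{m,\theta}s'_j$ for all $j$ with $c\in\ls_j(s_j)$; and
\item $s'_j=s_j$ for all other $j$.
\end{itemize}
The \emph{width} of the team is the maximum of $|\ls_j(s)|$ over all $j$ and $s$. The team is \emph{finite} if it has finitely many states and tags. It is \emph{non-blocking} if, in every state, every agent can receive every message of another sender on a channel it listens to, with every tag.
\end{definition}

Agents $n+1,\dots,N$ are \emph{helpers}, which have no variables and never send. Our main case is $N=n$.

\begin{remark}
This is the multicast composition of \cite{AP21}, with the tag as a part of the message that the specification does not see. As in \cite{LP26,AP25}, we omit the global broadcast channel, and an agent must be connected to a channel in order to send on it. The environment offers each input with every tag. By blocking the tags that misreport its state, a listener can therefore inform the other listeners. This is how shared data simulates Zielonka's synchronisation in \cite{LP26}.
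\end{remark}

\begin{definition}[Realisation]
Let $\mathcal T$ be a team, or any transition system labelled in the same way. In the product $E\parallel\mathcal T$ the two components move together on equal observations. We say that $\mathcal T$ \emph{realises} the specification if
\begin{enumerate}
\item[(R1)] in every reachable state of the product, every input enabled in $E$ is enabled in $\mathcal T$;
\item[(R2)] every reachable state of the product has a successor; and
\item[(R3)] every computation of the product satisfies $\varphi$.
\end{enumerate}
A specification is \emph{realisable} if a finite team of $n$ agents realises it. We write $\opt$ for the least width of such a team.
\end{definition}

\begin{definition}[Rigid specification]
A specification is \emph{rigid} if $E$ is deterministic, has transitions on inputs only, and has a transition from every state; $V_0$ contains a copy $\hat b$ of each variable $b$ of the agents; and $\varphi=\mathsf G\bigwedge_b(b\leftrightarrow\hat b)$.
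\end{definition}

A rigid specification is a Moore machine. It is realised by the team in which every agent listens to all channels and runs $E$, and all teams that realise it produce the same computations with $E$. Minimising its width thus means reducing the connectivity of a given system while keeping its behaviour in a given environment.

For a real $r\geq 1$, an \emph{$r$-approximation} is an algorithm that, on every realisable specification, returns a finite realising team of $n$ agents and width at most $r\cdot\opt$. A \emph{non-blocking $r$-approximation} is defined in the same way, with both the returned team and the optimum restricted to non-blocking teams.

\begin{theorem}[Main theorem]\label{thm:main}
Let $n\geq2$.
\begin{enumerate}
\item[(i)] There is an $r_n$-approximation that runs in doubly exponential time, where $r_n=(1+o(1))\sqrt n$.
\item[(ii)] If there is an $r$-approximation, even one for rigid specifications only, then $\lfloor r\rfloor(\lfloor r\rfloor-1)\geq n-1$. In particular, $r>\sqrt n$.
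\item[(iii)] If $n=q^2+q+1$ with $q\geq2$, then there is a $(q+1)$-approximation if and only if there is a projective plane of order $q$. The same holds for rigid specifications.
\item[(iv)] There is a non-blocking $r$-approximation if and only if $r\geq n$.
\end{enumerate}
\end{theorem}

The proof is completed in Sect.~\ref{sec:assemble}.

\section{Synthesis by Overhearing}\label{sec:upper}

\subsection{Plans}

We first formalise the central controller of Sect.~\ref{sec:overview}.

\begin{definition}[Plan]
A \emph{$k$-profile} $P$ consists of sets $\Lambda_1,\dots,\Lambda_n\subseteq C$ of size at most $k$, valuations $\sigma_1,\dots,\sigma_n$ of $V_1,\dots,V_n$, and a set $O$ of outputs $(c,\mathbf d,i)$ with $c\in\Lambda_i$. An observation $m$ on channel $c$ \emph{wakes} the indices in $W(P,m)=\{i\mid c\in\Lambda_i\}$. It is \emph{audible} if it belongs to $O$, or if it is an input and $W(P,m)\neq\emptyset$.

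A \emph{$k$-plan} has a set of states, an initial state, a $k$-profile $P(p)$ for each state $p$, and a successor $\delta(p,m)$ for each $m$ audible in $P(p)$. It must be \emph{local}: if $i\notin W(P(p),m)$, then $\Lambda_i$ and $\sigma_i$ are the same in $p$ and in $\delta(p,m)$.
\end{definition}

We regard a plan as a transition system. The state $p$ is labelled by $\sigma_1,\dots,\sigma_n$, moves to $\delta(p,m)$ on each audible $m$, and has a self-loop on each input that is not audible.

\begin{lemma}[From teams to plans]\label{lem:plan}
If a team of $n$ agents and width at most $k$ realises a specification, then so does a $k$-plan.
\end{lemma}
\begin{proof}
Take the states of the team. The profile of a state consists of the listening sets and labels of the agents and of the outputs enabled in the team. Let $\delta$ choose one successor in the team if there is one, and otherwise leave the state unchanged. This plan is local.

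The second case of $\delta$ concerns only inputs that the team blocks. By (R1) and induction, it does not arise on a path of the product with $E$ from an initial state. So every such path of the plan is a path of the team, and at its end the two products enable the same observations. Hence the plan inherits (R1)--(R3).
\end{proof}

\begin{lemma}[Finding a plan]\label{lem:find}
In doubly exponential time one can decide whether a $k$-plan realises a given specification and, if so, compute a finite one.
\end{lemma}
\begin{proof}
Consider the game in which the planner chooses a $k$-profile $P_0$, the opponent chooses an observation $m_0$, the planner chooses $P_1$, and so on. Call $t$ \emph{legal} if $m_u$ is audible in $P_u$ for all $u<t$. A play defines a graph on the pairs $(e,t)$, where $e$ is a state of $E$ and $t$ is legal. A transition $e\xrightarrow{m}e'$ gives an edge from $(e,t)$ to $(e',t)$ if $m$ is an input that is not audible in $P_t$. It gives an edge to $(e',t+1)$ if $m=m_t$ is audible in $P_t$. Paths start in the pairs $(e,0)$ with $e$ initial, and $(e,t)$ carries the valuations of $e$ and of $P_t$. The planner loses if
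\begin{enumerate}
\item for some legal $t+1$ and some $i\notin W(P_t,m_t)$, the profiles $P_t$ and $P_{t+1}$ differ in $\Lambda_i$ or in $\sigma_i$; or
\item some path reaches a pair $(e,t)$ such that $e$ enables no input and no output in the set $O$ of $P_t$; or
\item the computation of some infinite path violates $\varphi$.
\end{enumerate}
A realising plan gives a winning strategy, which plays arbitrarily after an observation that is not audible. Conversely, restrict a winning strategy to audible observations. By (1) the result is a plan, and plans always satisfy (R1). A path violating (R2) or (R3) would give a lost play: take its audible observations, and continue arbitrarily if there are finitely many.

The lost plays are recognised by an NBW over letters $(P,m)$. For (1), it guesses $t$ and $i$ and stores $\Lambda_i$ and $\sigma_i$ for one step. For (2) and (3), it tracks a state of the product of $E$ with the automaton of Theorem~\ref{thm:ltol}, which we take to be complete. On reading $(P,m)$ it follows finitely many inputs that are not audible in $P$ and then $m$, which must be audible, and it records whether it passed an accepting state. Alternatively, it enters an accepting sink if the inputs not audible in $P$ suffice to reach a deadlock as in (2), or to reach and traverse an accepting cycle. This NBW and its alphabet have exponential size, so Theorem~\ref{thm:games} applies.
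\end{proof}

\subsection{Distributing a plan}

\begin{definition}[Cover]
An \emph{$(n,N,r)$-cover} is a list of sets $B_1,\dots,B_N\subseteq[n]$ of size at most $r$, called blocks, such that $i\in B_i$ for all $i\in[n]$, and any two elements of $[n]$ lie in a common block.
\end{definition}

Covers are dual to Maekawa's quorum systems \cite{Mae85}, and the first construction below is his.

\begin{lemma}[Small covers]\label{lem:covers}
If $n=q^2+q+1$ and there is a projective plane of order $q$, then there is an $(n,n,q+1)$-cover. For all $n$ there is an $(n,n,r_n)$-cover, with $r_n=(1+o(1))\sqrt n$.
\end{lemma}
\begin{proof}
The incidence graph of a plane is regular and bipartite, so it has a perfect matching. Let $B_i$ be the line matched with the point $i$.

For large $n$, let $q$ be the largest prime with $n_0=q^2+q+1\leq n$. By the prime number theorem $q=(1-o(1))\sqrt n$, so $t=\lceil (n-n_0)/q\rceil$ is $o(\sqrt n)$. Start from the cover given by the plane over $\mathbb F_q$. The parabolas $y=x^2+a$, for $0\leq a<t$, have $tq$ affine points in total, and a line contains at most $2t$ of them. Attach the indices $i>n_0$ to distinct points among these. Add each such $i$ to all blocks that contain its point, and put $B_i=\{i\}$. All blocks have size at most $q+1+2t$.
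\end{proof}

\begin{lemma}[Distribution]\label{lem:dist}
From a finite $k$-plan and an $(n,N,r)$-cover one can construct a finite team of $N$ agents and width at most $rk$ that is bisimilar to the plan. For fixed $N$ this takes polynomial time.
\end{lemma}
\begin{proof}
We use bounded time-stamps, in the manner of \cite{IL93}. A \emph{stamp} is a pair $(x,Y)$ with $x\in\{0,\dots,n^2\}$, $Y\subseteq\{0,\dots,n^2\}$ and $|Y|\leq n$. Put $(x,Y)\succ(x',Y')$ if $x'\in Y$ and $x\notin Y'$. This relation is asymmetric. Given $n$ stamps $(x_i,Y_i)$, their \emph{successor} is $(x,\{x_1,\dots,x_n\})$, where $x$ is the least number outside $\bigcup_iY_i$. It is above each of them in $\succ$.

A \emph{record} is a tuple $z=(p,\tau,\tau_1,\dots,\tau_n)$ of a plan state and $n+1$ stamps. Its profile is $P(z)=P(p)$. For audible $m$, the record $z\cdot m$ is obtained by replacing $p$ with $\delta(p,m)$, and replacing $\tau$ and every $\tau_i$ with $i\in W(P(z),m)$ by the successor of $\tau_1,\dots,\tau_n$. The record $z_0$ has the initial state of the plan and all stamps equal to $(0,\emptyset)$.

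For $W\subseteq[n]$ let $J(W)=\{j\mid B_j\cap W\neq\emptyset\}$. A tag is a triple $(W,(y_j)_{j\in J(W)},y)$ in which $W\neq\emptyset$, the $y_j$ are records, $y$ is one of them, and $\tau(y)\succ\tau(y_j)$ whenever $y_j\neq y$.

The states of agent $j$ are the records, and $z_0$ is initial. In state $z$ the agent listens to $\bigcup_{i\in B_j}\Lambda_i(z)$ and, if $j\leq n$, has the label $\sigma_j(z)$. For $m$ on a channel that it listens to, it moves to $y\cdot m$ with the above tag provided that
\[
W\cap B_j=W(P(z),m)\cap B_j,\qquad y_j=z,\qquad m\text{ is audible in }P(y).
\]
The width is at most $rk$.

Let the plan take audible steps $m_1,\dots,m_t$, and put $z_u=z_{u-1}\cdot m_u$. Let $t_j$ be the last $u$ such that $m_u$ woke an index in $B_j$, or $0$ if there is none. We relate the plan state of $z_t$ to the team state $(z_{t_j})_j$, and we show that this is a bisimulation.

By locality, for $i\in B_j$ the components $\Lambda_i$, $\sigma_i$ and $\tau_i$ are constant in $z_{t_j},\dots,z_t$. Since $i\in B_i$, related states have the same labels. Moreover, if $B_j\neq\emptyset$ and $t_j<t$, then $\tau(z_{t_j})=\tau_i(z_{t-1})$ for some $i\in B_j$, and therefore
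\begin{equation}\label{eq:fresh}
\tau(z_t)\succ\tau(z_{t_j}).
\end{equation}

Let $m$ be an observation and $W^*=W(P(z_t),m)$. The agents listening to its channel are exactly those in $J(W^*)$. If $W^*=\emptyset$, then both systems loop if $m$ is an input, and both refuse $m$ if it is an output.

Otherwise fix $i\in W^*$. One of the listeners is in state $z_t$. This is clear if $t=0$. If $t>0$, take an agent whose block contains both $i$ and an index woken by $m_t$. Now consider a tag that all listeners accept. Every $i'\in[n]$ shares a block with $i$. The agent of that block listens, and it checks that $i'\in W$ if and only if $i'\in W^*$. Hence $W=W^*$. Each $y_j$ is therefore checked by agent $j$, and equals $z_{t_j}$. In particular $z_t$ is among the $y_j$, so \eqref{eq:fresh} and asymmetry force $y=z_t$. Thus $m$ is audible and all listeners move to $z_t\cdot m$, as required.

Conversely, let $m$ be audible. By \eqref{eq:fresh}, the triple $(W^*,(z_{t_j})_{j\in J(W^*)},z_t)$ is a tag, and all listeners accept it. If $m$ is an output of agent $i'$, then its channel is in $\Lambda_{i'}$. Since $i'\in B_{i'}$, the sender is among the listeners.
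\end{proof}

\begin{theorem}[Synthesis]\label{thm:upper}
Fix an $(n,N,r)$-cover. There is a doubly exponential algorithm that, given a specification and $k$, does one of the following:
\begin{itemize}
\item it correctly reports that no team of $n$ agents and width at most $k$, finite or not, realises the specification; or
\item it returns a finite realising team of $N$ agents and width at most $rk$, and a finite non-blocking realising team of $n$ agents and width at most $nk$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:find}. If there is no realising $k$-plan, Lemma~\ref{lem:plan} justifies the report. Otherwise Lemma~\ref{lem:dist} gives the first team, since bisimilarity preserves (R1)--(R3).

For the second team use a single tag, and let every agent run the plan and listen to $\Lambda_1\cup\dots\cup\Lambda_n$. Agent $i$ has the label $\sigma_i$, sends exactly its own outputs in $O$, and follows $\delta$ on audible observations. It receives all remaining messages of other senders on these channels with a self-loop. All agents are always in the same state, so the team behaves as the plan does.
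\end{proof}

Taking $k=|C|$ shows that realisability is decidable, and that every realisable specification is realised by a non-blocking team.

\section{Channel Hopping}\label{sec:hop}

We fix $k,K\geq1$ and $N\geq n$. We shall build specifications that have a team of $n$ agents and width $k$ when a Turing machine accepts, and we shall analyse teams of $N$ agents and width $K$ when it rejects. This section contains what the two reductions share.

\subsection{Machines and sessions}

Let $Z$ be a deterministic Turing machine with a one-way infinite tape, started on the empty input. We may assume that $Z$ never writes the blank $\square$, never moves off the tape, and does not start in a halting state. A \emph{configuration} is a word $y\square^j$ over a finite alphabet $\Gamma$. Here $y$ does not contain the letter $\square$, and exactly one of its letters is a pair of a state and a scanned symbol. We write $u\vdash u'$ if $u'$ is the successor of $u$ and has the same length. A finite automaton that reads two words in parallel can check this relation. It can also check whether a word is an initial or a rejecting configuration.

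\begin{lemma}[Invariant]\label{lem:inv}
If $Z$ accepts, there is a regular set $\Inv$ that contains all initial configurations and no rejecting one, and such that $u\vdash u'$ implies $u\in\Inv\Leftrightarrow u'\in\Inv$.
\end{lemma}
\begin{proof}
Ignore trailing blanks, and take the configurations from which $Z$ reaches the same halting configuration as from the initial one. The stated properties follow from determinism. No step shortens the non-blank part, so $\Inv$ is a finite union of sets $y\square^*$.
\end{proof}

There are $v=nk$ \emph{sessions}, and each agent $i\in[n]$ \emph{owns} $k$ of them. The interface depends on a dimension $D\geq1$ and on a finite set $X$ of link names with $0\in X$, both chosen later. Its channels are the pairs $(a,x)$ of a session and a link name, together with the vectors $\lambda\in\{0,1\}^D$.

Each session $a$ has a \emph{current channel}, which is initially $(a,0)$. A \emph{hop} of $a$ is an input on the current channel of $a$ that carries a link name $x$ and a letter from $\Gamma^D\cup\{\circ,\#_0,\#_1,\#_?\}$. After the hop, the current channel of $a$ is $(a,x)$. The letters $\#_0,\#_1,\#_?$ are \emph{markers}. A \emph{call} is an input on a channel $\lambda$ with a fixed data value. There is one further data value, $\mathsf{show}$. We view a word over $\Gamma^D$ as having $D$ tracks.

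Suppose that $Z$ rejects, with run $u_0\vdash\dots\vdash u_T$, where $T\geq1$ and all configurations are padded to a common length $\nu$. For $t\in\{0,\dots,T\}^D$, let $U_t$ be the word whose $j$-th track is $u_{t_j}$. Put $L=N+2$.

\begin{definition}[Script]
A \emph{script} is given by
\begin{itemize}
\item a sequence $\omega$ of at most $L$ sessions;
\item a list $\pi$ of distinct sessions; and
\item for each $a\in\pi$, a word $w_a$ consisting of some $U_{t(a)}$ followed by a marker, where $\|t(a)-t(a')\|_\infty\leq v$ for all $a,a'\in\pi$.
\end{itemize}
It describes a sequence of hops, divided into rounds. Round $0$, the \emph{warm-up}, has one hop with the letter $\circ$ for each entry of $\omega$. In round $h=1,\dots,\nu+1$, each $a\in\pi$ in turn has a hop with the $h$-th letter of $w_a$.

The link names in these hops are unknowns. The $i$-th hop of the warm-up carries the unknown $x[\omega_1\cdots\omega_i]$. The hop of $a$ in round $h\geq1$ carries $x[\omega,\pi,a,w']$, where $w'$ is the prefix of $w_a$ of length $h$. A \emph{link assignment} gives every unknown a value in $X$.
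\end{definition}

Scripts share their unknowns. Once a link assignment, $\omega$ and $\pi$ are fixed, the hops of a session depend on its own word only. So its link names reveal nothing about the other words.

\subsection{Keeping agents apart}

Consider a team of $N$ agents and width at most $K$, not necessarily finite. We resolve its nondeterminism as follows. For every input $m$, every set $J$ of agents, and every tuple of states in which all members of $J$ listen to the channel of $m$, choose a tag and successor states with which they all receive $m$. If there is no such choice, let them stay where they are. A set $H$ of agents \emph{executes} $m$ by applying this choice to those of its members that listen to the channel of $m$. We say that these members \emph{hear} $m$. The following is immediate.
\begin{enumerate}
\item[($*$)] Suppose that the whole team executes $m$, and that either all or none of the agents that hear $m$ are in $H$. Then the effect on $H$ is the same as when $H$ executes $m$ alone.
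\end{enumerate}
For a non-blocking team we use one fixed tag and choose the successor of each agent separately. The conclusion of ($*$) then holds for every $H$.

Suppose that the team realises a specification and executes a sequence of inputs that $E$ can send. By (R1) this gives a path of the product, and by (R2) the path extends to a computation. So every invariant required by $\varphi$ holds at its end.

The \emph{range} of a state of $H$ is the set of channels to which some member of $H$ listens after $H$ has executed some sequence of at most $3NK$ calls, possibly empty. In any state at most $NK$ different calls have an effect. Hence a range has at most
\[
R=(NK+1)^{3NK+1}
\]
elements. This bound depends on neither $D$ nor $X$.

Agents that have missed a hop may still guess the new channel, and they can keep guessing for a time that we cannot bound. The next lemma shows that a bounded number of link names defeats all guesses, in all scripts at once.

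\begin{lemma}[Hopping]\label{lem:hop}
From $Z$, $v$, $N$, $K$ and $D$ one can compute a set $X$ such that, if $Z$ rejects, then for every team as above there is a link assignment with the following property.

Let $\alpha=\alpha_1\,m\,\alpha_2$ be a prefix of a script, where $m$ is a warm-up hop of a session $a$. Suppose that $\alpha$ ends in the warm-up or that $a\in\pi$. Let $H$ be any set of agents. Let the whole team execute $\alpha_1$, and then let $H$ alone execute the hops of $\alpha_2$ that do not belong to $a$. Then the current channel of $a$ after $\alpha$ is not in the range of the resulting state of $H$.
\end{lemma}
\begin{proof}
View a prefix as a sequence of triples of a session, a letter and an unknown. For each pair $(\alpha,a)$ as in the statement we get a constraint $\xi\notin F$. Its \emph{head} $\xi$ is the unknown of the last hop of $a$ in $\alpha$. The set $F$ consists of the names $x$ such that $(a,x)$ is in the range in question for some choice of $m$ and $H$. Thus $|F|\leq\kappa=L2^NR$. The set $F$ is a function of the unknowns in $\alpha$. It does not depend on $\xi$, because the only hop of $\alpha$ that mentions $\xi$ is not executed.

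Order the unknowns by rounds, and arbitrarily within a round. An unknown is \emph{critical} for a constraint if it is the head, or if it occurs in $\alpha$ and comes after the head in this order. If $\alpha$ ends in round $h$, then the head is in round $h$ or $h-1$. So a constraint has at most $L+2v$ critical unknowns.

Next we bound the number of constraints for which a given unknown of round $h$ is critical. Their prefixes contain this unknown and end in round $h$ or $h+1$. For $h=0$, the number of all such prefixes is bounded in terms of $v$, $L$, $D$ and $|\Gamma|$. For $h\geq1$, the unknown determines $\omega$, $\pi$ and the first $h$ letters of one word $w_a$. On each track, the configuration of any other session of $\pi$ is at most $v$ steps away from that of $a$. The two therefore differ only within distance $v$ of the cell scanned in the configuration of $a$. Either this cell is among the first $h$, and we know its position, or the two agree on the first $h-v$ cells. So the first $h+1$ letters of each word are determined, except for its marker and at most $2v+2$ known cells per track. Again the number of prefixes is bounded in terms of $v$, $D$ and $|\Gamma|$.

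We can thus compute a number $\Delta$, independent of $T$, $\nu$ and the team, such that each constraint has at most $\Delta$ critical unknowns and each unknown is critical for at most $\Delta$ constraints. Choose $|X|>\kappa(\Delta+1)^\Delta$.

We fix the finitely many unknowns in order, by the method of conditional probabilities. The \emph{risk} of a constraint is the probability that it is violated when the remaining unknowns are uniform and independent. Until its head is fixed, the risk is at most $\kappa/|X|$, whatever values have been chosen. From then on it changes only when a critical unknown is fixed. When we fix an unknown, the average of the new risk is the old risk. By Markov's inequality, at most a fraction $1/(\Delta+1)$ of the values make the new risk exceed $\Delta+1$ times the old one. So some value avoids this for all of the at most $\Delta$ constraints for which the unknown is critical, and we choose such a value. In the end every risk is at most $\kappa(\Delta+1)^\Delta/|X|<1$. It is also either $0$ or $1$, so all constraints hold.
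\end{proof}

\section{The Limits of Synthesis}\label{sec:lower}

\subsection{Teams with blocking multicast}

\begin{theorem}[Rigid lower bound]\label{thm:rigid}
Let $k,K\geq1$ and $N\geq n$. From a machine $Z$ one can compute a rigid specification with the following properties.
\begin{enumerate}
\item[(a)] If $Z$ accepts, it is realised by a finite team of $n$ agents and width at most $k$.
\item[(b)] If $Z$ rejects and it is realised by a team of $N$ agents and width at most $K$, finite or not, then there is an integer $d$ with
\begin{equation}\label{eq:count}
d\,(K-1)\geq nk-1\qquad\text{and}\qquad d\,nk\leq NK .
\end{equation}
\item[(c)] If in (b) we have $k=1$, $N=n=q^2+q+1$ and $K=q+1$ with $q\geq2$, then there is a projective plane of order $q$.
\end{enumerate}
\end{theorem}

We describe the specification and prove two lemmas before proving the theorem. Put $D=(3R)^2$, and then take $X$ from Lemma~\ref{lem:hop}. For a word $U$ over $\Gamma^D$, let $\Val(U)$ be the set of $\lambda\in\{0,1\}^D$ such that $\lambda_j=1$ whenever track $j$ is an initial configuration, and $\lambda_j=0$ whenever it is a rejecting one. The environment has four phases, and its hops may carry any link names.
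\begin{enumerate}
\item It sends any number of hops with the letter $\circ$, in any sessions.
\item It sends hops with letters in $\Gamma^D$, alternately in two distinct sessions $a$ and $a'$. Let $U$ and $U'$ be the words sent so far. Suppose that they have equal length and that, on every track, they hold configurations that are equal or related by $\vdash$ in either direction. Then it may end the phase with a hop of $a$ carrying $\#_\beta$, for some $\beta\in\{0,1\}$, followed by a hop of $a'$ carrying $\#_?$.
\item It sends exactly one call on each channel in $\Val(U)\cap\Val(U')$, in any order.
\item It sends $\mathsf{show}$ on the current channel of $a'$ forever.
\end{enumerate}
The owner of a session has two variables for it. The first must always equal the parity of the number of hops of that session. The second must be $0$, except that for the session $a'$ it must equal $\beta$ from the first $\mathsf{show}$ on. A deterministic finite automaton can keep track of all this, so the specification is rigid.

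The bit $\beta$ can travel from $a$ to $a'$ through a call that is heard on both sides. The first lemma limits the ability of the two sides to find such a call. It replaces lists by probabilities and applies a covering theorem, much as in lower bounds for list replicability \cite{CMY23,DPVV23}.

\begin{lemma}[Lists on a grid]\label{lem:lists}
Let $T\geq1$. For each $t\in\{0,\dots,T\}^D$, let $\LL(t)\subseteq\{0,1\}^D$ have at most $M$ elements, and suppose that
\begin{itemize}
\item every $\lambda\in\LL(t)$ has $\lambda_j=1$ if $t_j=0$, and $\lambda_j=0$ if $t_j=T$; and
\item $\LL(t)\cap\LL(t')\neq\emptyset$ whenever $\|t-t'\|_\infty\leq1$.
\end{itemize}
Then $D<M^2$.
\end{lemma}
\begin{proof}
For $z\in[0,T]^D$, round each $z_j$ independently to $\lfloor z_j\rfloor$ or $\lceil z_j\rceil$, with expectation $z_j$. Let $p_\lambda(z)$ be the probability that $\lambda$ is in the list of the rounded point. It is continuous in $z$, so the set $A_\lambda=\{z\mid p_\lambda(z)\geq1/M\}$ is closed.

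Fix $z$ and one possible rounding $t$ of it. The list of every possible rounding meets $\LL(t)$, so $\sum_{\lambda\in\LL(t)}p_\lambda(z)\geq1$. Hence the sets $A_\lambda$ cover the cube. Since $\sum_\lambda p_\lambda(z)\leq M$, no point lies in more than $M^2$ of them. Finally, $A_\lambda$ misses the facet $z_j=0$ if $\lambda_j=0$, and it misses the facet $z_j=T$ if $\lambda_j=1$. Theorem~\ref{thm:leb} gives $D+1\leq M^2$.
\end{proof}

Now suppose that $Z$ rejects and that a team of $N$ agents and width at most $K$ realises the specification. Fix a link assignment from Lemma~\ref{lem:hop}. Let $\Lis(\omega,a)$ be the set of agents that listen to the current channel of $a$ after the team has executed the warm-up $\omega$. For $|\omega|<L$ we have
\begin{equation}\label{eq:lis}
\text{the owner of $a$ is in }\Lis(\omega,a),\qquad\text{and}\qquad\Lis(\omega a,a)\subseteq\Lis(\omega,a).
\end{equation}
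The first holds because the next hop of $a$ must change a parity variable of its owner. The second is Lemma~\ref{lem:hop} with $\alpha_2$ empty and $H$ the complement of $\Lis(\omega,a)$.

\begin{lemma}[Consecutive hops share a listener]\label{lem:share}
In this situation, if $|\omega|\leq L-2$ and $a\neq a'$, then $\Lis(\omega,a)\cap\Lis(\omega a,a')\neq\emptyset$.
\end{lemma}
\begin{proof}
Suppose that $G=\Lis(\omega,a)$ and $G'=\Lis(\omega a,a')$ are disjoint, and let $H$ and $H'$ be their complements. Consider the scripts with warm-up $\omega aa'$, list $\pi=(a,a')$, and words $w_a=U_t\#_\beta$ and $w_{a'}=U_{t'}\#_?$, where $\|t-t'\|_\infty\leq1$. The environment can send each of them in its first two phases.

\emph{The two sides stay apart.} We claim that, after $\omega$, hops of $a$ are heard only inside $G$ and hops of $a'$ only inside $G'$. For the last two hops of the warm-up this holds by definition. Suppose that it holds up to some later hop of $a$. So far $H$ has heard no hop of $a$ since $\omega$, and all agents that heard a hop of $a'$ are in $G'\subseteq H$. By ($*$), $H$ is in the state that it reaches by executing the hops of $a'$ alone after $\omega$. By Lemma~\ref{lem:hop}, it does not listen to the current channel of $a$. The argument for a hop of $a'$ is the same, with $H'$ in place of $H$ and $\omega a$ in place of $\omega$.

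It follows that at the end of the script $H'$ is in a state $f(t,\beta)$ that does not depend on $t'$, and $G'$ is in a state $g(t')$ that depends on neither $t$ nor $\beta$. By Lemma~\ref{lem:hop} again, the final channel of $a'$ is not in the range of $f(t,\beta)$.

\emph{They must meet at a call.} Let $\LL(t)$ be the set of $\lambda\in\Val(U_t)$ that are in the range of $f(t,0)$, of $f(t,1)$ or of $g(t)$. We claim that $\LL(t)\cap\LL(t')\neq\emptyset$. Suppose not. Then no channel in $\Val(U_t)\cap\Val(U_{t'})$ is in the ranges of both $f(t,\beta)$ and $g(t')$, for either value of $\beta$.

Continue the two scripts for $\beta=0$ and $\beta=1$ with the same order of calls. First come the calls to which nobody listens in $f(t,0)$, $f(t,1)$ or $g(t')$. These have no effect. At most $3NK$ calls remain. By induction along them, each of $H'$ and $G'$ is in the state that it reaches by executing these calls alone. Indeed, each then listens only within its range, so the next call is not heard on both sides, and ($*$) applies. After the calls $H'$ still listens only within the range of $f(t,\beta)$, so it does not hear the first $\mathsf{show}$. Thus $G'$ has executed the whole continuation alone from $g(t')$, and it ends in the same state for both values of $\beta$. But by \eqref{eq:lis} it contains the owner of $a'$, which must now display $\beta$. This proves the claim.

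The lists $\LL(t)$ satisfy the hypotheses of Lemma~\ref{lem:lists} with $M=3R$. This contradicts $D=(3R)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
(a) The tags are $0$ and $1$. Each agent runs one component for each session that it owns. A component listens to at most one channel. The agent listens to the channels of its components, and it accepts a message and a tag if all components on that channel do.

A component follows the hops of its session with any tag. It maintains their parity and runs an automaton for $\Inv$ on each track. On a marker it switches to the channel $\lambda$ for which $\lambda_j=1$ exactly when track $j$ is in $\Inv$. After $\#_\beta$ it accepts the call only with the tag $\beta$, and then stops listening. After $\#_?$ it accepts either tag, stores it, returns to the current channel of its session, and displays the stored tag on $\mathsf{show}$.

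By Lemma~\ref{lem:inv}, the components of $a$ and $a'$ choose the same $\lambda$, and this $\lambda$ is in $\Val(U)\cap\Val(U')$. So it is called, and the call can pass with the tag $\beta$ and with no other. The team therefore realises the specification.

(b) Let $|\omega|\leq1$ and let $a$ be a session. By \eqref{eq:lis}, the sets $G_j=\Lis(\omega a^j,a)$, for $0\leq j\leq N$, are nonempty and decreasing. So $G_j=G_{j+1}$ for some $j<N$. After the warm-up $\omega a^{j+1}$, all members of $G_j$ listen to the current channel of $a$. By Lemma~\ref{lem:share}, applied to $\omega a^j$, they also listen between them to the current channels of the other $v-1$ sessions. Since $G_j\subseteq G_0$, we get
\begin{equation}\label{eq:deg}
|\Lis(\omega,a)|\,(K-1)\geq v-1 .
\end{equation}
The bound on the width gives $\sum_a|\Lis(\omega,a)|\leq NK$. So $d=\min_a|\Lis(\varepsilon,a)|$ satisfies \eqref{eq:count}, where $\varepsilon$ is the empty warm-up.

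(c) Here \eqref{eq:deg} says that $|\Lis(\omega,a)|\geq q+1$, while the sum over the $n$ sessions is at most $n(q+1)$. Hence $|\Lis(\omega,a)|=q+1$ whenever $|\omega|\leq1$, and every agent initially listens to exactly $q+1$ sessions.

Fix $a$ and let $G=\Lis(\varepsilon,a)$. By \eqref{eq:lis}, $\Lis(a,a)=G$. After the hop of $a$, each of the $q+1$ members of $G$ thus has at most $q$ further channels. By Lemma~\ref{lem:share}, they cover the other $q(q+1)$ sessions. So $|\Lis(a,a')\cap G|=1$ for every $a'\neq a$. Agents outside $G$ have not moved, and the channel of $a'$ has not changed. Therefore $\Lis(\varepsilon,a')\setminus G=\Lis(a,a')\setminus G$, and this set has $q$ elements. It follows that $|\Lis(\varepsilon,a')\cap G|=1$. Any two sessions thus have exactly one common initial listener. With sessions as points and agents as lines, we have a projective plane of order $q$.
\end{proof}

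\subsection{Non-blocking teams}

Without blocking, an input tells an agent nothing about the other listeners. This lets us run the chain argument of \cite{PR79,PR90} along a cycle of agents, each of which has lost track of the next one's session.

\begin{theorem}[Non-blocking lower bound]\label{thm:nb}
Let $k\geq1$, $1\leq K<nk$ and $N\geq n$. From a machine $Z$ one can compute a specification whose formula is an invariant, with the following properties. If $Z$ accepts, it is realised by a finite non-blocking team of $n$ agents and width at most $k$. If $Z$ rejects, it is realised by no non-blocking team of $N$ agents and width at most $K$, finite or not.
\end{theorem}
\begin{proof}
Let $D=1$ and take $X$ from Lemma~\ref{lem:hop}. The environment sends any number of hops with the letter $\circ$. It then chooses a nonempty list $\pi$ of distinct sessions and plays rounds forever. In each round, every session of $\pi$ in turn has a hop with an arbitrary letter of $\Gamma$. The owner of session $a$ has a variable $b_a$. The formula requires the following at the end of each round, for $a,a'\in\pi$ and the words sent so far:
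\begin{itemize}
\item $b_a=1$ if the word of $a$ is an initial configuration, and $b_a=0$ if it is a rejecting one;
\item $b_a=b_{a'}$ if the words of $a$ and $a'$ are related by $\vdash$.
\end{itemize}
The environment records these regular conditions in its own variables, so the formula is an invariant.

If $Z$ accepts, let each agent follow its own $k$ sessions and set $b_a=1$ exactly when the word of $a$ is in $\Inv$. It ignores all other messages on its channels and never sends.

Suppose that $Z$ rejects and that a non-blocking team of width at most $K$ realises the specification. Fix a link assignment from Lemma~\ref{lem:hop}. We define a warm-up $\omega$ of length $n\leq L$. Since $K<v$, after $\omega_1\cdots\omega_{i-1}$ there is a session to whose current channel agent $i$ does not listen. Let $\omega_i$ be such a session. Consider any script with warm-up $\omega$ and $\omega_i\in\pi$. Agent $i$ misses the $i$-th hop. By induction, using ($*$) and Lemma~\ref{lem:hop} with $H=\{i\}$, it misses all later hops of $\omega_i$ as well. Hence its state does not depend on the word of $\omega_i$.

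Map each session owned by agent $i$ to $\omega_i$. This map has a cycle $\pi=(a_0,\dots,a_{\ell-1})$, whose indices we read modulo $\ell$. So the owner of $a_t$ does not hear the word of $a_{t+1}$. For $0\leq t\leq T$, let script $t$ have warm-up $\omega$ and list $\pi$, and let it give the configuration $u_{\max(t',0)}$ to the session $a_{t'}$, for $t-\ell<t'\leq t$. We stop each script before the markers. Let $\beta_t$ be the value of $b_{a_t}$ at the end of script $t$.

Scripts $t$ and $t+1$ differ only in the word of $a_{t+1}$. So $b_{a_t}$ has the value $\beta_t$ also at the end of script $t+1$. If $\ell=1$, this already says that $\beta_{t+1}=\beta_t$. If $\ell\geq2$, the formula forces the same equality, because script $t+1$ gives $u_t$ to $a_t$ and $u_{t+1}$ to $a_{t+1}$. Thus $\beta_0=\beta_T$, whereas the formula requires $\beta_0=1$ and $\beta_T=0$.
\end{proof}

\begin{remark}
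The environments in Theorems~\ref{thm:rigid} and~\ref{thm:nb} block all outputs, but the lower bounds do not depend on this. The realising teams that we built never send, and the violations that we found occur after finitely many inputs. Both proofs therefore remain valid if the environment ignores outputs and the agents may send whatever they like.
\end{remark}

\subsection{The threshold}\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given an $(n,n,r)$-cover, run the algorithm of Theorem~\ref{thm:upper} for $k=0,1,\dots,|C|$ and stop at the first success. This happens for some $k\leq\opt$, so we have an $r$-approximation and a non-blocking $n$-approximation. With Lemma~\ref{lem:covers}, this proves (i) and the positive halves of (iii) and (iv).

Suppose that there is an $r$-approximation for rigid specifications. Apply Theorem~\ref{thm:rigid} with $k=1$, $N=n$ and $K=\lfloor r\rfloor$. Given $Z$, run the approximation on the resulting specification, and answer yes if the returned team has width at most $K$. This procedure always halts, and it answers yes if $Z$ accepts. By Theorem~\ref{thm:insep}, it also answers yes for some rejecting $Z$. So \eqref{eq:count} holds for some $d$. This gives $d\leq K$ and hence $K(K-1)\geq n-1$. Then $K\geq2$ and $K^2>n$, which proves (ii). If $n=q^2+q+1$ and $r=q+1$, the same rejecting machine yields a plane by Theorem~\ref{thm:rigid}(c), which completes (iii).

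Finally, suppose that there is a non-blocking $r$-approximation with $r<n$. Apply Theorem~\ref{thm:nb} with $k=1$, $N=n$ and $K=\lfloor r\rfloor$. Answer no if the specification is not realisable, which is decidable. Otherwise answer yes exactly when the approximation returns a team of width at most $K$. This contradicts Theorem~\ref{thm:insep}.
\end{proof}

The lower bound is not peculiar to width one.

\begin{corollary}[Fixed widths]\label{cor:fixed}
Let $1\leq k\leq K<k\sqrt n$. No algorithm that halts on all rigid specifications distinguishes those with $\opt\leq k$ from those with $\opt>K$. In particular, for all $n\geq2$ and $k\geq1$ it is undecidable whether $\opt\leq k$.
\end{corollary}
\begin{proof}
For $N=n$, condition \eqref{eq:count} implies $K(K-1)\geq k(nk-1)$, and so $K^2\geq nk^2$. It therefore fails, and Theorems~\ref{thm:rigid} and~\ref{thm:insep} apply.
\end{proof}

Above the threshold, doubly exponentially many states suffice. Below it, no computable bound does.

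\begin{corollary}[Memory]
Let $1\leq k\leq K<k\sqrt n$. There is no computable function $f$ such that every rigid specification of size $s$ with $\opt\leq k$ is realised by a team of $n$ agents with width at most $K$ and at most $f(s)$ states per agent.
\end{corollary}
\begin{proof}
Tags that label the same transitions can be merged. So, up to renaming, finitely many teams respect the bound, and each can be checked using Theorem~\ref{thm:ltol}. Trying them all would contradict Corollary~\ref{cor:fixed}.
\end{proof}

Helpers can be traded for width, and for the factor two we get the exact number.

\begin{corollary}[Helpers]
Let $N\geq n\geq3$. There is an algorithm that returns, for every realisable specification, a finite realising team of $N$ agents and width at most $2\cdot\opt$ if and only if $N\geq\binom n2$.
\end{corollary}
\begin{proof}
The pairs in $[n]$ form an $(n,\binom n2,2)$-cover when numbered so that $B_i=\{i,i+1\}$ for $i<n$ and $B_n=\{n,1\}$. Further blocks can be empty. So Theorem~\ref{thm:upper} gives the algorithm. Conversely, as in the proof of Theorem~\ref{thm:main}, an algorithm implies \eqref{eq:count} for $k=1$ and $K=2$. This gives $n(n-1)\leq2N$.
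\end{proof}

\section{Concluding Remarks}\label{sec:conc}

For teams that communicate by blocking multicast, an algorithm can come within a factor of about $\sqrt n$ of the least width, and no closer. Both bounds come from one property, namely that consecutive messages have a common listener. A cover guarantees this property, and the team can then act as a single player. Lemma~\ref{lem:share} shows that, on the specifications of rejecting machines, every team of the given size and width must have it during the warm-up. This is why finite geometry decides which approximations exist.
\smallskip

\noindent{\bf Related works.}
CTS and \ltol{} are taken from \cite{AP21}. The closest work on synthesis is teamwork synthesis \cite{AP23,AP25}. It builds one central controller and removes receptions by a bisimulation quotient, using agents that do not block. We instead put the bound on listening into the game, so that the result can be compared with every team for the specification. Lehaut and Piterman \cite{LP26} compare fixed and reconfigurable automata and study the cost of their communication. Hausmann, Lehaut and Piterman \cite{HLP24} extend Zielonka's distribution theorem \cite{Zie87} to tree-like architectures whose reconfigurations are prescribed by the language.

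Peled and Schewe \cite{PS11} advocate adding scarce communication to escape the undecidability of distributed control. Cassez and Tripakis \cite{CT08} synthesise a single observer that switches sensors on and off, and our plans are close to such observers. Decentralised observation with fixed sensors was shown to be undecidable by Tripakis \cite{Tri04}. We are not aware of an earlier threshold for computable approximation in these settings.

Several ingredients are classical. Projective planes were used for distributed coordination by Maekawa \cite{Mae85}, and the use of bounded stamps to identify the latest information goes back to \cite{Zie87,IL93}. Condition \eqref{eq:count} is Sch\"onheim's bound for covering designs \cite{Sch64}. Here it has to be derived for listeners that may move after every message.
\smallskip

\noindent{\bf Future works.}
For general $n$ our upper and lower bounds differ by $o(\sqrt n)$, and we do not know whether the best factor is always given by a cover. Our lower bounds use an environment that restricts the inputs. They leave open the case of a Moore machine defined on all input sequences, and that of a closed system. The non-blocking bound uses specifications that are not rigid. Finally, the teams that we synthesise order all the messages that they hear. It would be useful to combine a guarantee on width with one on parallelism, and to extend both to the attribute-based broadcast of \rcp{}.

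\end{document}
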